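# What Unlimited Data Cannot Buy: The Limiting Cost of User-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Amin et al. (2019) studied private learning when users supply fixed shares of a growing dataset. They found that no contribution cap sends their error bound to zero, and asked whether any mechanism avoids this cost. We determine the error that remains with unlimited data. Take a bounded continuous loss, a compact hypothesis space and any σ-compact family of populations. The optimal limiting excess risk equals the largest Bayes risk of a problem in which finitely many users are private, their distributions are observed exactly, and all other users are public. One learner attains this value. For predicting a bit under pure $\epsilon$-differential privacy, with shares $p_1\ge p_2\ge\cdots$ and arbitrary user distributions, the value is exactly $\frac12\max_k e^{-\epsilon k}(p_1+\dots+p_k)$.

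We also characterize, without compactness, when infinitely many dissimilar users can consistently learn a shared parameter under pure privacy. For separable parameter spaces and models closed under inserting compatible users, this is possible exactly when uniformly valid tests can refute wrong values after any finite set of users is removed. The criterion involves neither $\epsilon$ nor the shares. The results are asymptotic, are stated for a Poisson sample size, and do not address computation.

## 1. Introduction

A learner that protects users must hide everything each person has contributed. Collecting more data does not obviously help, because the new data comes largely from the same people. Someone who supplies a tenth of the examples today may still supply a tenth when the dataset is a thousand times larger.

Amin, Kulesza, Muñoz Medina and Vassilvitskii (2019) modeled this situation directly. Each example is produced by drawing a user from a fixed participation distribution and then sampling from that user's own distribution. They analyzed the standard remedy of capping contributions, and obtained a bound whose bias and noise terms cannot both vanish. They called the remainder the *cost of privacy*. They suspected that it is unavoidable in general, because individual users hold constant fractions of the data, and they asked whether other methods could avoid it.

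Answering this requires optimizing over all private learners. It also requires allowing for prior knowledge about how users are related, since a learner may be able to serve a heavy user with information obtained from light ones.

Our first theorem computes the cost exactly, for compact hypothesis spaces, continuous bounded losses and σ-compact models. It shows that protecting all users is no more expensive than protecting finitely many of them while the rest are public. Under pure privacy, the cost is therefore zero exactly when populations that differ in finitely many users share an optimal hypothesis. This confirms the suspicion of Amin et al. when user distributions are unrestricted. It also gives models with zero cost in which one user holds most of the data and the exponential mechanism fails with every cap.

Our second theorem concerns users who share a parameter and may otherwise differ. It assumes no topology on the data, but requires a separable parameter space and a model closed under inserting compatible users. Here a second obstacle appears. Even if each user could learn the parameter alone, the population may be unable to learn it under pure privacy. Private consistency turns out to be equivalent to the existence of suitable tests that are valid uniformly over the ways users can differ. One consequence is that no purely private classifier is universally consistent under covariate shift, even when labels are noiseless and every user has a positive density on $[0,1]$.

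### 1.1. Related Work

Epasto et al. (2020) replaced hard caps by weights, and Cummings et al. (2022) studied mean estimation with heterogeneous users. Afzali et al. (2026) gave guarantees for convex optimization with unbounded contributions, in terms of the effect of deleting a few users. For identically distributed users, more examples per user reduce the error due to privacy (Levy et al., 2021; Ghazi et al., 2021; 2023). These works give finite-sample bounds for particular tasks or populations. To our knowledge, the exact limiting cost and the conditions under which it vanishes have not been determined before.

With one i.i.d. example per person, privacy is asymptotically free for many estimators (Smith, 2011), and universally consistent private classifiers exist (Bousquet et al., 2022). Section 7 shows that the second conclusion fails under pure privacy for users with different feature distributions.

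Several of our tools have precedents. Optimal mechanisms on finite spaces are solutions of linear programs (Ghosh et al., 2012), and Lemma 2 uses an infinite-dimensional form of duality for such programs. Averaging over disjoint groups of users comes from sample-and-aggregate (Nissim et al., 2007). In our construction the components also share the heavy users, which is what makes the exact value attainable. Removing a small additive privacy error by mixing with a uniform output is folklore.

For the second theorem, the learner applies the exponential mechanism (McSherry & Talwar, 2007) to a score resembling inverse sensitivity (Asi & Duchi, 2020). The converse adapts the locking sequences of Blum & Blum (1975). Countable covers also govern non-private consistent testing (Dembo & Peres, 1994), and our example about means uses the argument of Bahadur & Savage (1956).

## 2. Preliminaries

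A dataset is a finite list of pairs $(j,z)$, where $j\in\mathbb N$ is a user and $z\in\mathcal Z$ is an example. Two datasets are *neighbors* if deleting all examples of one user turns one into the other.

**Definition 1.** *An algorithm $M$ is $(\epsilon,\delta)$-private if $\Pr(M(\mathcal S)\in E)\le e^\epsilon\Pr(M(\mathcal S')\in E)+\delta$ for all neighbors $\mathcal S,\mathcal S'$ and all events $E$. It is $\epsilon$-private if $\delta=0$.*

Throughout, $\epsilon>0$. We use group privacy: deleting $k$ users changes the output probabilities of an $\epsilon$-private algorithm by a factor of at most $e^{\epsilon k}$.

A *population* $\pi$ consists of a participation distribution $P=(p_j)$ on $\mathbb N$ and a distribution $D^j$ on $\mathcal Z$ for each user. We identify it with the sequence of measures $\pi_j=p_jD^j$. A *model* $\mathcal M$ is a set of populations, which need not have the same $P$.

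In the sample $\mathcal S_n$, user $j$ independently contributes a Poisson$(np_j)$ number of draws from $D^j$. This is the process of Amin et al. with a Poisson total size. A *private learner* is a sequence of private algorithms $M_n$. It knows the model and $n$, and it sees the user indices in its input.

For a hypothesis space $H$ and a loss $L:H\times\mathcal Z\to[0,1]$, the risk and excess risk are
$$\mathcal L_\pi(h)=\sum_j\int L(h,z)\,d\pi_j(z),\qquad R(\pi,h)=\mathcal L_\pi(h)-\inf_{h'\in H}\mathcal L_\pi(h').$$
For a distribution $Q$ on $H$, we write $R(\pi,Q)$ for the average of $R(\pi,\cdot)$ under $Q$.

**Definition 2.** *The cost of privacy of a model is*
$$\mathrm{Cost}_{\epsilon,\delta}(\mathcal M)=\inf_{(M_n)}\ \sup_{\pi\in\mathcal M}\ \limsup_{n\to\infty}\ \mathbb E\,R(\pi,M_n(\mathcal S_n)),$$
*where the infimum is over $(\epsilon,\delta)$-private learners.*

## 3. A Simple Example

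Suppose we want to predict one bit, so that $\mathcal Z=H=\{0,1\}$ with the zero-one loss. Let $q_j=D^j(1)$ and $s(\pi)=\sum_jp_j(2q_j-1)$. The best prediction is determined by the sign of $s(\pi)$, and the other prediction has excess risk $|s(\pi)|$.

**Proposition 1.** *Fix $p_1\ge p_2\ge\cdots$ and let $P_k=p_1+\dots+p_k$. If the $q_j$ are unrestricted, then*
$$\mathrm{Cost}_{\epsilon,0}=\tfrac12\max_{k\ge1}e^{-\epsilon k}P_k .$$

The lower bound is a standard group privacy argument. Let $q_j=1/2$ for $j>k$, and let the first $k$ users hold either only zeros or only ones. Once those users are deleted, the two samples have the same law. One prediction then has probability at least $1/2$ for infinitely many $n$. On the population for which it is wrong, it retains probability at least $e^{-\epsilon k}/2$ and has excess risk $P_k$.

Section 6 proves the matching upper bound. For $p_j\propto j^{-2}$, the cost is about $0.112$ at $\epsilon=1$ and $0.311$ at $\epsilon=0.1$.

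**Example.** Now suppose that behavior varies with activity according to $q_j=a+b/j$, with $a$ and $b$ unknown, and that $p_1>1/2$. Consider the learner that keeps $\tau$ examples per user and chooses $h$ with probability proportional to $\exp(-\epsilon\cdot\mathrm{mistakes}(h)/\tau)$.

When $a=0$ and $b=1$, the right prediction is 1 and $s(\pi)\ge2p_1-1$. With probability at least $1/2$, the retained examples of users $j\ge2$ contain at least as many zeros as ones. The expected excess risk is therefore at least
$$\frac{2p_1-1}{2(1+e^\epsilon)}\qquad\text{for every $n$ and every cap $\tau$.}$$

Yet any two participating users determine $a$ and $b$ in the limit. If infinitely many users participate, disjoint pairs of them can each compute the right prediction and then vote privately. Corollary 1 below confirms that the cost of this model is zero.

## 4. Learning with Finitely Many Private Users

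The example suggests that only finite sets of users cause trouble. We now define an easier problem that has this feature built in.

Assume that $\mathcal Z$ is a complete separable metric space. Let $A$ be the set of Borel measures on $\mathcal Z$ of mass at most one, with the weak topology. Populations carry the product topology of $A^{\mathbb N}$. For $x\in A^k$, let $x^{-j}$ be $x$ with its $j$th coordinate replaced by the zero measure.

**Definition 3.** *A $k$-user rule is a Borel map $K$ from $A^k$ to distributions on $H$ such that $K(x)$ and $K(x^{-j})$ satisfy the inequality of Definition 1, in both orders, for all $x$ and $j\le k$. We write $K(\pi)$ for $K(\pi_1,\dots,\pi_k)$.*

**Definition 4.** *A $k$-user prior is a Borel probability measure $\nu$ on $\mathcal M$ under which $\pi_j$ is almost surely constant for each $j>k$. Define*
$$V_{\epsilon,\delta}(\mathcal M)=\sup_{k\ge1}\ \sup_{\nu}\ \inf_K\ \mathbb E_{\pi\sim\nu}\,R(\pi,K(\pi)),$$
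*where $\nu$ ranges over $k$-user priors and $K$ over $k$-user rules.*

A rule has three advantages over a learner. It sees distributions in place of samples, it may be discontinuous in them, and it is chosen with full knowledge of all users beyond $k$. The next section shows that these advantages are worth nothing in the limit.

## 5. Setting and Main Results

A model is *σ-compact* if it is a countable union of compact sets. For instance, when $\mathcal Z$ is compact and $P$ is fixed, any closed constraints on the $D^j$ define a compact model. If $H$ is a compact metric space and $L$ is continuous, then the excess risk is continuous. This is because convergence of populations implies weak convergence of the mixtures $\sum_j\pi_j$.

**Theorem 1.** *Let $\mathcal Z$ be a complete separable metric space, $H$ a compact metric space and $\mathcal M$ a σ-compact model. Let $R:\mathcal M\times H\to[0,1]$ be any continuous function, such as the excess risk of a continuous loss. Then for all $\epsilon>0$ and $\delta\ge0$,*
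$$\mathrm{Cost}_{\epsilon,\delta}(\mathcal M)=V_{\epsilon,\delta}(\mathcal M),$$
*and some learner attains this value.*

The learner is built from maps $G_1,\dots,G_T$ and indices $k_0<\dots<k_T$. Each $G_i$ is nearly optimal. It protects the users up to $k_{i-1}$, reads the users in the window $(k_{i-1},k_i]$ without protection, and ignores everyone else. Each user is exposed by at most one of the $T$ maps, and a small chance of a uniformly random answer conceals that exposure.

> **Algorithm 1** Staggered windows.
>
> **Input:** A dataset, $n$, maps $G_1,\dots,G_T$ into distributions on a finite set $H_0\subseteq H$, and $\eta\in(0,1)$.
>
> For each $j\le k_T$, let $\hat\pi_j$ put mass $1/\max(n,n_j)$ on each of the $n_j$ examples of user $j$.
>
> With probability $\eta$, **return** a uniform element of $H_0$.
>
> Otherwise draw $i$ uniformly from $\{1,\dots,T\}$ and **return** a draw from $G_i(\hat\pi_1,\dots,\hat\pi_{k_i})$.

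For the second result, let $\mathcal Z$ be any measurable space and let $(\Theta,\rho)$ be a separable pseudometric space.

**Definition 5.** *A shared-parameter model assigns to each $\theta\in\Theta$ a set $\mathcal C_\theta$ of compatible distributions on $\mathcal Z$, and a nonempty set of admissible sequences $(D^j)\in\mathcal C_\theta^{\mathbb N}$. It must be closed under insertion: a sequence in $\mathcal C_\theta^{\mathbb N}$ that has an admissible subsequence is itself admissible.*

*A learner is consistent for $P$ if $\rho(M_n(\mathcal S_n),\theta)\to0$ in probability, for every $\theta$ and every sequence admissible for $\theta$.*

One may declare every sequence in $\mathcal C_\theta^{\mathbb N}$ admissible. One may instead require that infinitely many users be informative.

A *test* is a measurable function $\phi:(\mathcal Z^s)^r\to[0,1]$, applied to $s$ examples from each of $r$ distinct users. Its *level* on a nonempty set $B\subseteq\Theta$ is
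$$\mathrm{lev}(\phi,B)=\sup_{\theta\in B}\ \sup_{E^1,\dots,E^r\in\mathcal C_\theta}\ \mathbb E_{E^1,\dots,E^r}\,\phi .$$
Given a family $\mathcal T$ of tests, a list of users *refutes* $B$ if some $\phi\in\mathcal T$ has mean greater than $\mathrm{lev}(\phi,B)$ under their distributions. A sequence $(D^j)$ *persistently refutes* $B$ if, for every $u$, some list of users with indices greater than $u$ refutes $B$.

**Theorem 2.** *Consider a shared-parameter model and participation distributions with all $p_j>0$. The following are equivalent.*

*(a) For some $\epsilon$ and some $P$, an $\epsilon$-private learner is consistent.*

*(b) For every $\epsilon$, a single $\epsilon$-private learner is consistent for every $P$.*

*(c) There is a countable family $\mathcal T$ of tests with the following property. For each $\alpha>0$, $\Theta$ has a countable cover by nonempty sets of diameter at most $\alpha$, such that every sequence admissible for a parameter $\theta$ persistently refutes every set $B$ in the cover with $\rho(\theta,B)>\alpha$.*

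Both theorems are proved in Section 8.

## 6. Understanding the Formula

In this section $H$ is compact, $L$ is continuous and $R$ is the excess risk. Say that two populations of $\mathcal M$ belong to the same *tail class* if they differ in finitely many users.

**Corollary 1.** *For a σ-compact model, $\mathrm{Cost}_{\epsilon,0}(\mathcal M)=0$ if and only if each tail class has a hypothesis that is optimal for all its members.*

*Proof.* A $k$-user prior is concentrated on one tail class. If that class has a common optimal hypothesis, a constant rule has risk zero.

Conversely, let $\nu$ be uniform on finitely many members of a class. It is a $k$-user prior for some $k$. Comparing $K(\pi)$ with $K(0,\dots,0)$ gives
$$\mathbb E_\nu R(\pi,K(\pi))\ge e^{-\epsilon k}\min_h\mathbb E_\nu R(\pi,h).$$
So zero cost implies that these populations have a common optimal hypothesis. Sets of optimal hypotheses are compact, so the whole class has one. □

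Suppose that $\mathcal Z$ is compact and $\mathcal M$ consists of all populations with a given $P$. Within any tail class, we can place arbitrarily many of the first users at a chosen point $z$. By continuity, a common optimal hypothesis must then minimize $L(\cdot,z)$ for every $z$. Outside this trivial case the cost is positive, as Amin et al. suspected.

We can now finish the example of Section 3.

*Proof of Proposition 1.* Let $c=\frac12\max_k e^{-\epsilon k}P_k$. Fix $k$ and the users beyond $k$, and let $F$ be the resulting compact set of populations. By Theorem 1, it suffices to find a $k$-user rule with risk at most $c$ on $F$.

Let $d(x,x')$ be the least number of additions and deletions of users that turn $x$ into $x'$. Following the usual formula for a Lipschitz extension, put
$$y(x)=\sup_{\pi\in F:\ s(\pi)>0}\Big[\ln\frac{s(\pi)}{2c}-\epsilon\, d\big(x,(\pi_1,\dots,\pi_k)\big)\Big].$$
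If there is no such $\pi$, always predict 0. Otherwise predict 1 when $y(x)$ plus a standard Laplace variable is positive. The function $y$ is upper semicontinuous, since $d$ is lower semicontinuous and $F$ is compact. It changes by at most $\epsilon$ when a user is deleted. So this is a rule, and it predicts 0 and 1 with probabilities at most $e^{-y}/2$ and $e^{y}/2$, respectively.

If $s(\pi)=a>0$, then $y(\pi)\ge\ln(a/2c)$, so the error probability is at most $c/a$.

Now let $s(\pi')=-b<0$. If $\pi\in F$ has $s(\pi)=a>0$ and differs from $\pi'$ in $r$ users, their distance is $2r$ and $a+b\le2P_r$. Hence
$$ab\le P_r^2\le4c^2e^{2\epsilon r}.$$
It follows that $y(\pi')\le\ln(2c/b)$, so the error probability is at most $c/b$. In both cases the risk is at most $c$. □

The learner need not know the exponent of a power law. Allow all $p_j\propto j^{-1-\beta}$ with $\beta>0$, and let $c(\beta)$ be the value in Proposition 1. This model is σ-compact, $c$ is continuous, and $\beta$ is constant under every $k$-user prior. Applying Theorem 1 to $(1+R-c(\beta))/2$ gives one learner that attains $c(\beta)$ for all $\beta$ simultaneously.

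On a finite example space, the formula determines the cost of every model with a fixed $P$.

**Corollary 2.** *Let $\mathcal Z$ be finite, and let $\mathcal M$ be any set of populations with a fixed $P$. Then $\mathrm{Cost}_{\epsilon,\delta}(\mathcal M)$ is the infimum of $V_{\epsilon,\delta}(\mathcal M')$ over σ-compact models $\mathcal M'\supseteq\mathcal M$ with the same $P$.*

*Proof.* Theorem 1 gives the upper bound. Conversely, suppose a learner has limiting risk below $v$ throughout $\mathcal M$. Its risk at each $n$ is continuous in $\pi$, because the law of $\mathcal S_n$ is continuous in total variation. Hence the populations on which its risk is at most $v$ for all $n\ge m$ form a compact set. The union $\mathcal M'$ of these sets contains $\mathcal M$, and $V_{\epsilon,\delta}(\mathcal M')\le v$ by Theorem 1. □

The enlargement can matter, so σ-compactness cannot be dropped from Theorem 1. In the bit problem, take $p_1=0.9$, all $p_j>0$ and all $q_j\in\{0,1\}$. Require that $q_1=1$ exactly when $q_j=1$ for all large $j$. Then $V_{\epsilon,0}(\mathcal M)=0$. By the Baire category theorem, however, any σ-compact superset contains a population with $q_1=0$ whose bits are eventually all 1. Changing $q_1$ to 1 gives a member of $\mathcal M$. The uniform prior on this pair shows that $\mathrm{Cost}_{\epsilon,0}(\mathcal M)\ge0.4e^{-\epsilon}$.

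## 7. When the Cost Vanishes

Theorem 2 reduces a question about private algorithms to one about classical tests. We give three applications, proved in Appendix B. In each, *learnable* means that the equivalent conditions of Theorem 2 hold.

**Corollary 3.** *Let $H$ and $\mathcal Z$ be compact metric spaces and let $L$ be continuous. Call a sequence admissible for $h$ if $h$ minimizes every user's risk and each $h'\ne h$ is suboptimal for infinitely many users. This model is learnable, and the excess risk tends to zero.*

No individual user needs to identify $h$, and one user may hold 99% of the data.

**Corollary 4.** *Suppose users have distributions on $\mathbb R$ with a common mean. The mean is learnable if the variances have a common bound, even an unknown one. It is not learnable if each distribution is only assumed to have finite support.*

**Corollary 5.** *Suppose users have arbitrary positive densities on $[0,1]$ and label their points with a common binary classifier. Let $\rho$ be the Lebesgue measure of disagreement. The class of almost everywhere continuous classifiers is learnable. The class of all Borel classifiers is not.*

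In Corollary 5, convergence in $\rho$ is equivalent to the classification risk tending to zero. In both negative examples, any one user could learn the target without privacy. The difficulty is that a consistent private learner must eventually follow a long enough run of new users, whatever the earlier users say. When no valid test exists, such runs can imitate a wrong parameter again and again.

These negative results show that the error does not tend to zero on every population. Unlike Theorem 1, they do not measure how large the remainder is.

## 8. Proofs

### 8.1. Proof of Theorem 1

Write $V=V_{\epsilon,\delta}(\mathcal M)$.

**Lemma 1.** $\mathrm{Cost}_{\epsilon,\delta}(\mathcal M)\ge V$.

*Proof.* Fix a private learner and a $k$-user prior $\nu$, under which $\pi_j=t_j$ for $j>k$. Let $K_n(x)$ be the output law of $M_n$ when users hold independent Poisson samples, with intensities $nx_j$ for $j\le k$ and $nt_j$ for $j>k$.

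Replacing $x_j$ by zero amounts to deleting user $j$, so $K_n$ is a $k$-user rule. By Fatou's lemma for bounded functions,
$$\inf_K\mathbb E_\nu R(\pi,K(\pi))\le\limsup_n\mathbb E_\nu R(\pi,K_n(\pi))\le\sup_{\pi\in\mathcal M}\limsup_n\mathbb E R(\pi,M_n(\mathcal S_n)).\qquad□$$

For the upper bound we may assume that $\mathcal Z$, and hence $A$, is compact. Indeed, $\mathcal Z$ embeds as a Borel subset of a compact metric space. Compact sets of populations remain compact, and rules extend by moving all mass outside $\mathcal Z$ to a fixed point of $\mathcal Z$.

Fix a compact set $\mathcal N\subseteq\mathcal M$ and $\eta\in(0,1)$. By uniform continuity, there are a finite set $H_0\subseteq H$ and a Borel rounding map $H\to H_0$ that changes $R(\pi,\cdot)$ by at most $\eta$ for all $\pi\in\mathcal N$. Let $\Delta(H_0)$ denote the distributions on $H_0$.

The next lemma shows that discontinuous rules have no advantage. Its proof is in Appendix A.

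**Lemma 2.** *For every $k$ and every tail $t\in A^{\{k+1,k+2,\dots\}}$, there is a continuous $k$-user rule $K_t:A^k\to\Delta(H_0)$ such that $R(\pi,K_t(\pi))<V+2\eta$ for every $\pi\in\mathcal N$ with tail $t$.*

We next replace knowledge of the whole tail by a finite window.

**Lemma 3.** *For every $k$, there are $k'>k$ and a continuous map $G:A^{k'}\to\Delta(H_0)$ such that $R(\pi,G(\pi))<V+2\eta$ on $\mathcal N$, and $G$ satisfies the privacy inequalities for every user $j\le k$.*

*Proof.* For each tail $t$, the set of $\pi\in\mathcal N$ with $R(\pi,K_t(\pi))\ge V+2\eta$ is compact. The set of their tails is therefore compact, and it does not contain $t$. Choose an open neighborhood of $t$ that avoids this set and restricts only finitely many coordinates.

The space of tails is compact, so finitely many of these neighborhoods cover it. Say they belong to $t_1,\dots,t_r$, and choose $k'>k$ so that they restrict only coordinates in $(k,k']$. Let $w_1,\dots,w_r$ be a continuous partition of unity on those coordinates, subordinate to this cover. Define
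$$G(x)=\sum_{a=1}^r w_a(x_{k+1},\dots,x_{k'})\,K_{t_a}(x_1,\dots,x_k).$$
At each $\pi\in\mathcal N$, every term of positive weight has risk below $V+2\eta$. Deleting a user $j\le k$ leaves the weights unchanged, so the privacy inequalities pass to the mixture. □

*Proof of Theorem 1.* Choose an integer
$$T\ge\frac{|H_0|}{\eta(e^\epsilon-1)}.$$
Starting with $k_0=1$, apply Lemma 3 with $k=k_{i-1}$ to obtain $k_i$ and $G_i$, for $i=1,\dots,T$. Let $\bar G$ be the average of the $G_i$. Let $G^*=(1-\eta)\bar G+\eta U$, where $U$ is uniform on $H_0$. Algorithm 1 returns a draw from $G^*(\hat\pi)$.

*Privacy.* Deleting user $j$ replaces $\hat\pi_j$ by zero and changes no other coordinate. Let $x,x'$ be the two resulting inputs, in either order. The map $G_i$ protects $j$ if $j\le k_{i-1}$ and ignores $j$ if $j>k_i$. This leaves at most one value of $i$, so
$$\bar G(x)(E)\le e^\epsilon\bar G(x')(E)+\delta+1/T.$$
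For nonempty $E\subseteq H_0$, it follows that
$$G^*(x)(E)-e^\epsilon G^*(x')(E)\le\delta+\frac1T-\frac{\eta(e^\epsilon-1)}{|H_0|}\le\delta .$$
Thus Algorithm 1 is $(\epsilon,\delta)$-private on all datasets.

*Accuracy.* We have $R(\pi,G^*(\pi))\le V+3\eta$ on $\mathcal N$. Let $f$ be continuous with $|f|\le1$. The sum of $f$ over user $j$'s examples, divided by $n$, has mean $\int f\,d\pi_j$ and variance at most $1/n$. Dividing by $\max(n,n_j)$ instead changes it by at most $(n_j/n-1)_+$, whose mean is at most $n^{-1/2}$.

Countably many such $f$ determine the topology of $A$. Hence $\hat\pi_j\to\pi_j$ in probability, uniformly over populations. Since $G^*$ is uniformly continuous and reads finitely many users, Algorithm 1 has risk at most $V+4\eta$ throughout $\mathcal N$ for all large $n$.

Finally, write $\mathcal M$ as an increasing union of compact sets $\mathcal N_m$. Apply the construction to $\mathcal N_m$ with $\eta=1/(m+1)$. Choose $N_1<N_2<\cdots$ so that the $m$th guarantee holds for $n\ge N_m$, and use the $m$th algorithm when $N_m\le n<N_{m+1}$. For $n<N_1$, return a fixed hypothesis. Every population has limiting risk at most $V$, which matches Lemma 1. □

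When $P$ is fixed, the theorem also holds for samples of exactly $n$ examples. The upper bound used only the law of large numbers. In Lemma 1, draw $n$ user indices from $P$, and give user $j\le k$ examples from $x_j/x_j(\mathcal Z)$, omitting that user if $x_j=0$.

### 8.2. Proof of Theorem 2

Clearly (b) implies (a). To show that (a) implies (c), we first find finitely many users who keep the learner accurate regardless of which compatible users follow them.

**Lemma 4.** *Let $(M_n)$ be consistent for $P$. For every $\theta$ and $\beta>0$, there are $m$ and $E^1,\dots,E^m\in\mathcal C_\theta$ such that*
$$\Pr\big(\rho(M_n(\mathcal S_n),\theta)\le\beta\big)\ge1/2$$
*for every $n\ge m$ and every sequence in $\mathcal C_\theta^{\mathbb N}$ that begins with $E^1,\dots,E^m$.*

*Proof.* Suppose not, and fix a sequence admissible for $\theta$. We build a new sequence in stages.

Given a prefix of length $m$, there are $n\ge m$ and a continuation for which the displayed probability is below $1/2$. Retain this continuation up to an index $m'>m$ with $n\sum_{j>m'}p_j\le1/4$. Later users appear in $\mathcal S_n$ with probability at most $1/4$. So the displayed probability is below $3/4$ for every sequence with the longer prefix. Append the next term of the fixed admissible sequence, and repeat.

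The resulting sequence is admissible, by closure under insertion. Its success probability is below $3/4$ for arbitrarily large $n$, which contradicts consistency. □

*Proof that (a) implies (c).* It suffices to treat rational $\alpha$. Put $\beta=\alpha/3$, and let $c$ range over a countable dense subset of $\Theta$. Let $B_{c,m}$ consist of the parameters within $\beta$ of $c$ for which Lemma 4 holds with length $m$. The nonempty sets of this form are a countable cover, and each has diameter at most $\alpha$.

Fix $B=B_{c,m}$ and $u\ge m$. Let $O$ be the closed ball of radius $2\beta$ about $c$, and put $b=e^{-\epsilon u}$. Write $\mathcal S_n^{>u}$ for the sample with its first $u$ users deleted. Its law does not depend on those users' distributions. Lemma 4 and group privacy therefore give
$$\Pr\big(M_n(\mathcal S_n^{>u})\in O\big)\ge b/2\tag{1}$$
for all $n\ge m$, all $\theta\in B$ and all sequences in $\mathcal C_\theta^{\mathbb N}$.

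Now take a sequence admissible for $\theta'$, where $\rho(\theta',B)>\alpha$. Then $\rho(\theta',c)>2\beta$. By consistency and group privacy, there is an $n\ge m$ for which this sequence satisfies
$$\Pr\big(M_n(\mathcal S_n^{>u})\in O\big)\le b/8.\tag{2}$$

Define a test on $s$ examples from each of the users $u+1,\dots,v$. It draws their Poisson counts, truncates the counts at $s$, and runs $M_n$ on that many of their examples. Its value is the probability that the output lies outside $O$.

For large $v$ and $s$, the simulated dataset is within total variation distance $b/8$ of $\mathcal S_n^{>u}$, whatever the distributions are. By (1), the test has level at most $1-3b/8$ on $B$. By (2), its mean on our sequence is at least $1-b/4$. Hence users beyond $u$ refute $B$. These tests are indexed by $(\alpha,c,n,u,v,s)$, so they form a countable family. □

*Proof that (c) implies (b).* A *check* is a test in $\mathcal T$ together with a list of distinct users to which it applies. Enumerate the checks as $i=1,2,\dots$. On a dataset, check $i$ evaluates its test $\phi$ on consecutive disjoint batches of its users' examples. Let $N$ be the number of complete batches available. The check *fires against* $B$ if $N\ge1$ and the average value exceeds
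$$\mathrm{lev}(\phi,B)+\sqrt{\ln(2iN)/N}.$$
Let $\mathrm{score}(B)$ be the largest number of checks that fire against $B$ and have pairwise disjoint lists. Deleting a user changes this score by at most one.

Fix a sequence admissible for $\theta$. Couple the samples $\mathcal S_n$ by giving each user an infinite i.i.d. stream, revealed at the times of an independent Poisson process of rate $p_j$. For every fixed check, $N\to\infty$ almost surely.

If $\theta\in B$, Hoeffding's inequality shows that check $i$ fires on its first $N$ batches with probability at most $(2iN)^{-2}$. By the Borel–Cantelli lemma, only finitely many pairs $(i,N)$ fire. Hence $\mathrm{score}(B)=0$ for all large $n$, almost surely.

If the sequence persistently refutes $B$, there are infinitely many refuting checks with disjoint lists. By the strong law of large numbers, each of them fires for all large $n$. Hence $\mathrm{score}(B)\to\infty$ almost surely.

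Let $B_{l,1},B_{l,2},\dots$ be the cover for $\alpha=2^{-l}$, and fix a point in each of these sets. For each $l=1,\dots,n$, the learner independently selects $B_{l,a}$ with probability proportional to
$$2^{-a}\exp\big(-\epsilon2^{-l-1}\,\mathrm{score}(B_{l,a})\big).$$
Let $c_l$ be the point of the selected set. The learner returns $c_J$, where $J\le n$ is the largest index such that $\rho(c_l,c_{l+1})\le3\cdot2^{-l}$ for all $l<J$. Selection $l$ is $\epsilon2^{-l}$-private, so the learner is $\epsilon$-private by composition. It does not use $P$.

For fixed $l$, a set containing $\theta$ eventually has constant positive weight. By dominated convergence, the total weight of the sets farther than $2^{-l}$ from $\theta$ tends to zero. So for every fixed $l_0$, with probability tending to one,
$$\rho(c_l,\theta)\le2\cdot2^{-l}\qquad\text{for all } l\le l_0 .$$
On this event $J\ge l_0$, and
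$$\rho(c_J,\theta)\le2\cdot2^{-l_0}+\sum_{l\ge l_0}3\cdot2^{-l}=8\cdot2^{-l_0}.$$
Since $l_0$ is arbitrary, the learner is consistent. □

## 9. Conclusion

For σ-compact models with a compact hypothesis space and a continuous bounded loss, the cost of privacy is exactly the cost of protecting finitely many users. Staggered windows attain it, including in cases where the exponential mechanism fails with every cap. For shared-parameter models under pure privacy, consistency is equivalent to a testing condition that depends on neither the privacy level nor the participation shares.

Our proofs give no convergence rates, and the learner of Theorem 1 is obtained by compactness. Finding efficient learners that attain the exact cost in specific models, and determining how quickly they can approach it, remain open.

## A. Continuous rules

We use the following standard separation fact.

**Lemma 5.** *Let $\mathcal G$ be a convex set of continuous functions on a nonempty compact metric space $I$. Suppose that for every Borel probability measure $\mu$ on $I$, some $g\in\mathcal G$ has $\int g\,d\mu<0$. Then some $g\in\mathcal G$ is negative everywhere.*

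*Proof.* Otherwise $\mathcal G$ is disjoint from the open convex cone of everywhere negative functions. The Hahn–Banach theorem gives a nonzero continuous linear functional that is nonpositive on this cone and nonnegative on $\mathcal G$. By the Riesz representation theorem, it is a positive multiple of a probability measure. This contradicts the hypothesis. □

*Proof of Lemma 2.* Let $F$ be the compact set of populations in $\mathcal N$ with tail $t$. Let $I$ be the disjoint union of $F$ and the compact space of tuples $(x,j,E,\pm)$, where $x\in A^k$, $j\le k$ and $\emptyset\ne E\subseteq H_0$. For any Borel map $K:A^k\to\Delta(H_0)$, private or not, define
$$\begin{aligned}
g_K(\pi)&=R(\pi,K(\pi))-V-2\eta,\\
g_K(x,j,E,+)&=K(x)(E)-e^\epsilon K(x^{-j})(E)-\delta,\\
g_K(x,j,E,-)&=K(x^{-j})(E)-e^\epsilon K(x)(E)-\delta.
\end{aligned}$$
As $K$ ranges over continuous maps, these functions form a convex set of continuous functions on $I$. It suffices to verify the hypothesis of Lemma 5.

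Fix a probability measure $\mu$ on $I$. If $\mu(F)=0$, the map that always returns the uniform distribution has $\int g_K\,d\mu<0$, because $\epsilon>0$.

Otherwise, $\mu$ conditioned on $F$ is a $k$-user prior. By the definition of $V$, some rule has average risk below $V+\eta$ under this prior. Rounding its output to $H_0$ gives a Borel rule $K_0$ with average risk below $V+2\eta$. Privacy gives $g_{K_0}\le0$ outside $F$, so $\int g_{K_0}\,d\mu<0$.

Let $\lambda$ be the finite measure on $A^k$ obtained by adding the images of $\mu$ under the three maps
$$\pi\mapsto(\pi_1,\dots,\pi_k),\qquad(x,j,E,\pm)\mapsto x,\qquad(x,j,E,\pm)\mapsto x^{-j}.$$
The quantity $\int g_K\,d\mu$ is continuous in $K$ for the $L^1(\lambda)$ norm. Continuous maps into $\Delta(H_0)$ approximate $K_0$ in this norm: approximate each coordinate by a continuous function, then project onto the simplex. Hence some continuous $K$ also has $\int g_K\,d\mu<0$. □

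## B. Proofs of the applications

*Proof of Corollary 3.* Let $\mathcal C_h$ be the set of distributions for which $h$ is optimal. Let $\Theta$ be the set of hypotheses that have an admissible sequence. For each rational $\alpha$, cover $H$ by finitely many closed balls of radius $\alpha/2$, and take their nonempty intersections with $\Theta$.

For each ball $C$ and each $r,s$, use the test
$$\phi=\min_{h'\in C}\frac1r\sum_{j=1}^r\hat R_j(h'),$$
where $\hat R_j$ is the empirical excess risk of the $j$th listed user on $s$ examples. The functions $L(h,\cdot)$ are totally bounded in the supremum norm. So as $s\to\infty$, the mean of $\phi$ converges to the same expression with true excess risks, uniformly over distributions. In particular, its level on $C\cap\Theta$ tends to zero.

Suppose the true hypothesis is farther than $\alpha$ from $C\cap\Theta$. Then it lies outside $C$, so for any $u$, each $h'\in C$ is suboptimal for some user beyond $u$. By continuity and compactness, finitely many such users suffice for all of $C$. On these users the mean of $\phi$ has a positive limit, so they refute $C\cap\Theta$ for large $s$. This proves (c). The excess risk tends to zero by continuity of $L$. □

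*Proof of Corollary 4.* For the first claim, let the parameter be a mean together with an integer bound on the variance, and let $\rho$ compare only the means. Cover the parameter space by sets that specify the bound and confine the mean to a rational interval of length at most $\alpha$, with $\alpha$ rational. Test whether one user's sample mean is farther than $\alpha/2$ from the interval. By Chebyshev's inequality, the level tends to zero as $s$ grows. If the true mean is farther than $\alpha$ from the interval, the mean of the test tends to one. Thus every user refutes every such set.

For the second claim, fix any $\theta$. A finitely supported distribution can be given mean $\theta$ by moving an arbitrarily small mass to one distant point. So the mean of any test, on any list of users, is at most its level on $\{\theta\}$. No nonempty set can be refuted, and (c) fails. □

*Proof of Corollary 5.* An almost everywhere continuous binary classifier is locally constant on an open set of full measure. So the class is covered by countably many sets $B$, each of which prescribes constant labels on finitely many disjoint rational intervals of total length at least $1-\alpha$. These sets have diameter at most $\alpha$.

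Test whether a single example violates the prescribed labels. This test has level zero on $B$. A classifier farther than $\alpha$ from $B$ violates the labels on a set of positive measure. Every user has a positive density, so every user refutes $B$. This proves (c).

For the negative claim, let $\mathcal T$ be any countable family of tests. List it as $\phi_1,\phi_2,\dots$, with each test repeated infinitely often. Let $D_0$ be the uniform distribution on $[0,1]$ with label 0. For a positive integer $N_l$, define
$$W_l=\{x\in[0,1]:N_lx\bmod1\le2^{-l-2}\}.$$
As $N_l\to\infty$, every fixed tensor power of the uniform density on $W_l$ converges weak-* to 1 in $L^\infty$, by periodic averaging. We can therefore choose $N_l$ so that replacing $D_0$ by the uniform distribution on $W_l$, still with label 0, changes the mean of $\phi_l$ by at most $1/l$.

Let $\theta$ equal 0 on $\bigcup_lW_l$ and 1 elsewhere. It is at distance at least $3/4$ from the zero classifier. The uniform distribution on $W_l$ with label 0 is a total variation limit of members of $\mathcal C_\theta$. Hence
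$$\mathrm{lev}(\phi,\{\theta\})\ge\mathbb E_{D_0,\dots,D_0}\,\phi\qquad\text{for every }\phi\in\mathcal T .$$
The sequence $(D_0,D_0,\dots)$ is admissible for the zero classifier, and it refutes no set containing $\theta$. Any such set of diameter at most $1/4$ is at distance at least $1/2$ from the zero classifier. So (c) fails for $\alpha=1/4$. □
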